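\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The exact dimension-free rate of linear approximation\\ for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Long (2022) showed that, for inputs uniform on the sphere in $\RR^d$, arctangent networks with inner-layer weights of norm at most $r$ can be approximated by $m$ fixed features with squared error $\mathrm{poly}(d,r)\,m^{-\min(1/2,\,r^{-2})}$. We determine the best possible exponent of $m$ for every activation function and every $r$. It is governed by holomorphic continuation of the activation to an explicit family of domains, which grows from an interval to a disc. For arctan, tanh, sigmoid, softplus and SiLU, let $R$ be the distance from the real axis to the nearest singularity. The exponent then equals $1$ for $r\le R$ and is asymptotic to $1.7779\ldots R/r$ for large $r$. By an argument adapted from the theory of entanglement growth, no input distribution on the unit ball can lower this constant below $1.5088\ldots$. Finally, for $\sqrt d\lesssim r\le d$, we show that every non-polynomial activation of polynomial growth requires $\exp(c\frac{r^2}{d}\log\frac{2d}{r})$ features to reach inverse polynomial accuracy, and that this is sharp. These results settle the two conjectures of Wu and Long on smooth activations.
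\end{abstract}

\noindent\textbf{Keywords:} Kolmogorov width, two-layer neural network, analytic activation, dimension-free rate, curse of dimensionality

\section{Introduction}

Since the work of \citet{barron1993}, the advantage of neural networks over linear methods has been measured by Kolmogorov widths. For nonsmooth activations this advantage is well understood \citep{bach2017,wu2022,siegel2024}. For smooth activations it depends on the size of the inner-layer weights. In this paper, we find that dependence exactly.

Fix an activation $\sigma$ and a radius $r>0$. Let $\cN^r$ be the uniform closure, on the unit ball of $\RR^d$, of the networks
\[
x\mapsto\sum_j c_j\sigma(w_j^Tx+b_j),\qquad \sum_j|c_j|\le1,\quad \|w_j\|_2+|b_j|\le r .
\]
For an input distribution $\rho$ on the ball, the (squared) Kolmogorov width is
\[
\omega_m(\cN^r;\rho)=\inf_{\dim V\le m}\ \sup_{F\in\cN^r}\ \inf_{\phi\in V}\|F-\phi\|^2_{L^2(\rho)},
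\]
where $V$ ranges over subspaces of $L^2(\rho)$. We write $\omega_m(\cN^r)$ when $\rho$ is the uniform distribution $\tau_{d-1}$ on the sphere. Our main object is the \emph{dimension-free exponent}
\begin{equation}\label{eq:sstar}
s^*(\sigma,r)=\sup\big\{s\ge0:\ \exists\, C,A,d_0\ \text{ with }\ \omega_m(\cN^r)\le Cd^Am^{-s}\ \text{ for all } d\ge d_0,\ m\ge1\big\}.
\end{equation}

\citet{wu2022} proved three results on smooth activations. First, $s^*(\sigma,1)\ge1$ under a bound on the derivatives of $\sigma$. Second, $s^*(\arctan,r)\ge\min(1/2,r^{-2})$. Third, for the arctangent with $r=d^\alpha$ and $1/2<\alpha\le1$, the width remains $\gtrsim d^{-3}$ until $\log m$ is of order $d^{2\alpha-1}$. They conjectured that the second and third results extend to more general activations. They did not bound $s^*$ from above, so it was unclear how much room for improvement remained.

\subsection{Overview of our contributions}

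All our formulas are expressed through one function. Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\CC\setminus[-1,1]$. For $t>0$, put
\begin{equation}\label{eq:G}
G_t(z)=2\int_0^t g\Big(\frac{z}{\beta(u)}\Big)\dd u,\qquad \beta(u)=\frac{2\sqrt{u(1+u)}}{1+2u}.
\end{equation}
Since $2g(1/\beta(u))=\log(1+1/u)$, we have $G_t(1)=H(t):=(1+t)\log(1+t)-t\log t$. For $0<s\le1$, define
\begin{equation}\label{eq:domains}
D_s=\bigcup_{t>0}\{z:G_t(z)<sH(t)\},\qquad
\Omega_s=\bigcup_{\gamma>0,\ \gamma+|b|\le1}(b+\gamma D_s).
\end{equation}
The domains $\Omega_s$ increase from the interval $(-1,1)$, as $s\to0$, to the unit disc, at $s=1$. Our findings are as follows.

\begin{itemize}
\item \emph{Every activation.} Unless $\sigma$ is a polynomial, $s^*(\sigma,r)$ is the supremum of the $s\le1$ for which $\sigma(r\,\cdot)$ has a bounded holomorphic extension to $\Omega_s$ (Theorem~\ref{thm:general}). Every smaller exponent is achieved with no factor $d^A$.

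\item \emph{The standard activations.} If $\sigma$ is holomorphic in the strip $|\im z|<R$ and singular at $iR$, then
\begin{equation}\label{eq:S}
s^*(\sigma,r)=S(R/r),\qquad S(y)=\inf_{t>0}\frac{G_t(iy)}{H(t)}
\end{equation}
(Theorem~\ref{thm:standard}). Here $S(y)=1$ exactly when $y\ge1$, and $S(y)/y\to1.7779\ldots$ as $y\to0$. We also find the exponential decay rate of the width at every scale $m=e^{\Theta(d)}$.

\item \emph{Every input distribution.} For the same activations and large $r$, the exponent $(1.5088\ldots-o(1))R/r$ is achieved for all distributions on the ball, with a constant independent of $d$ and $\rho$ (Theorem~\ref{thm:free}). Thus, asymptotically, no distribution has an exponent below $0.848$ times that of the sphere.

\item \emph{Large weights.} For $\sqrt d\lesssim r\le d$, reaching squared error $c\sqrt d/r$ takes $\exp(\Omega(\frac{r^2}{d}\log\frac{2d}{r}))$ features for every non-polynomial activation of polynomial growth. A matching upper bound holds for the standard ones (Theorem~\ref{thm:large}).
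\end{itemize}

\subsection{Other related work}

\paragraph*{Dimension-free upper bounds}
\citet{sss2011} approximate a sigmoid neuron uniformly by an element of a fixed reproducing kernel Hilbert space; see also \citet{livni2014}. Combined with the usual width estimate for a ball of that space, their bound gives the exponent $8/(8+7r)$ for bias-free sigmoid networks and $r\ge12$. So a rate with exponent of order $1/r$ is implicit in their work. For large $r$, we raise the constant from $8/7$ to $4.74$ for arbitrary distributions, and we show that $5.58\ldots$ is the true value on the sphere. We know of no earlier determination of $s^*$ in the range $0<s^*<1$.

\paragraph*{Spectra of dot-product kernels}
Lower bounds on widths through eigenvalues go back to \citet{ismagilov1968}, and were developed for neural networks by \citet{wu2022}. The relevant eigenvalues have mainly been studied in two regimes: fixed dimension with growing degree \citep{bach2017,scetbon2021}, and fixed degree with growing dimension \citep{ghorbani2021}. In the first regime, \citet{li2026} recently obtained precise asymptotics for tanh, sigmoid and arctan. Neither regime determines $s^*$. When $r>R$, the infimum in \eqref{eq:S} comes from degrees proportional to $d$.

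\paragraph*{Sources of the techniques}
Our direct and inverse estimates follow the pattern of the Bernstein--Walsh theorem, with a weight that varies with the degree; see \citet{saff1997} for that setting. The zero distribution in Lemma~\ref{lem:asym} is a special case of \citet{kuijlaars1999}. The computation in Lemma~\ref{lem:schatten} is modeled on bounds for the rate at which a Hamiltonian generates entanglement \citep{dur2001,childs2003}, of which \citet{kim2025} proved a R\'enyi version. Building oscillatory functions by averaging a neuron over its bias is an idea used by \citet{barron1993} and \citet{yehudai2019}.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation}
The activation $\sigma$ is always Borel and bounded on $[-r,r]$. On the sphere we take $d\ge3$. Put
\[
f(u)=\sigma(ru),\qquad f_{\gamma,b}(u)=f(\gamma u+b),\qquad \Theta=\{(\gamma,b):\gamma>0,\ \gamma+|b|\le1\}.
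\]
The maps $z\mapsto\gamma z+b$ with $(\gamma,b)\in\Theta$ are closed under composition, so they send $\Omega_s$ into itself. The positive constants $c$ and $C$ may change from line to line.

\subsection{Legendre polynomials and spherical harmonics}

We refer to \citet{atkinson2012} for the following facts. Let $p_d(u)\propto(1-u^2)^{(d-3)/2}$ be the density of $x_1$ under $\tau_{d-1}$. Its orthonormal polynomials $q_k=q_{k,d}$ satisfy
\begin{equation}\label{eq:rec}
uq_k=a_{k+1}q_{k+1}+a_kq_{k-1},\qquad a_k^2=\frac{k(k+d-3)}{(2k+d-2)(2k+d-4)}\le\frac kd ,
\end{equation}
with $a_0=0$. The spherical harmonics of degree $k$ form a space of dimension
\[
N(d,k)=q_k(1)^2=\binom{k+d-2}{k}+\binom{k+d-3}{k-1},
\]
which is nondecreasing in $k$. Moreover,
\begin{equation}\label{eq:count}
M_k:=\sum_{j\le k}N(d,j)\le\binom{k+d}{k}\le e^{dH(k/d)} .
\end{equation}
For $h\in L^2(p_d)$, write $h_j=\int hq_j\,p_d$. The error of best approximation by polynomials of degree less than $k$ is $E_{k,d}(h)=(\sum_{j\ge k}|h_j|^2)^{1/2}$. We set
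\[
\cE_{k,d}=\sup_{(\gamma,b)\in\Theta}E_{k,d}(f_{\gamma,b})^2 .
\]
The first lemma is the part of the spectral method of \citet{wu2022} that we need.

\begin{lemma}\label{lem:reduce}
Let $k\ge1$. If $m\ge M_{k-1}$, then $\omega_m(\cN^r)\le\cE_{k,d}$. If $m\le N(d,k)/2$, then $\omega_m(\cN^r)\ge\cE_{k,d}/2$.
\end{lemma}

\begin{proof}
The distance to a subspace is convex, even and continuous, so it suffices to consider single neurons. The nonconstant ones have the form $h(v^T\cdot)$ with $h=f_{\gamma,b}$ and $\|v\|_2=1$. The harmonics of degree less than $k$ approximate such a neuron with error $E_{k,d}(h)$. This proves the first claim.

Let $\Pi_j$ project onto the harmonics of degree $j$. By the Funk--Hecke formula, the average of $h(v^T\cdot)\otimes h(v^T\cdot)$ over $v\sim\tau_{d-1}$ is $\sum_jh_j^2\,\Pi_j/N(d,j)$. Hence every orthogonal projection $Q$ of rank at most $m$ satisfies
\[
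\mathbb{E}_v\|(I-Q)h(v^T\cdot)\|^2=\sum_jh_j^2\Big(1-\frac{\tr Q\Pi_j}{N(d,j)}\Big)\ge\Big(1-\frac{m}{N(d,k)}\Big)E_{k,d}(h)^2 .\qedhere
\]
\end{proof}

The next lemma is a classical consequence of the Gegenbauer equation. We include its proof in Appendix~\ref{app:deriv}.

\begin{lemma}\label{lem:deriv}
Let $1\le n\le k$. Suppose $h\in C^n(-1,1)$ and $(1-u^2)^lh^{(l)}(u)$ is bounded for each $0\le l\le n$. Then
\begin{equation}\label{eq:sobolev}
E_{k,d}(h)^2\le\Big(\frac{6}{k(k+d)}\Big)^n\int|h^{(n)}(u)|^2(1-u^2)^n\,p_d(u)\dd u .
\end{equation}
If $h\in C^j[-1,1]$, then
\begin{equation}\label{eq:rodrigues}
h_j=\frac{a_1\cdots a_j}{j!}\int h^{(j)}(u)\,p_{d+2j}(u)\dd u .
\end{equation}
\end{lemma}

\subsection{The function $G_t$ and the domains $\Omega_s$}

The function $G_t$ describes the growth of $q_k$ when the degree is proportional to the dimension. We set $G_0=0$.

\begin{lemma}\label{lem:asym}
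Let $d\to\infty$ along any sequence, and let $k/d\to t\in[0,\infty)$.
\begin{enumerate}
\item[(a)] $\frac1d\log|q_k(z)|^2\to G_t(z)$ locally uniformly on $\CC\setminus[-\beta(t),\beta(t)]$. In particular, $\frac1d\log N(d,k)\to H(t)$.
\item[(b)] $\sum_{j\le k}|q_j(z)|^2\le e^{dG_t(z)+o(d)}$ uniformly on compact subsets of $\CC$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:asym}.

The level sets of $g$ are ellipses with foci $\pm1$. Therefore $G_t(x+iy)$ is a nondecreasing function of $|x|$ and of $|y|$, and $G_t(z)\ge G_t(|z|)$. Also, $G_t(z)$ is jointly continuous in $(t,z)$. For $t>0$, it vanishes at $z=0$ and tends to infinity with $|z|$. It follows that $D_s$ is an open neighborhood of $0$, and that $D_s$ and $\Omega_s$ lie in the open unit disc. If $D_s$ contains the disc of radius $\delta$ about $0$, then $\Omega_s$ contains
\begin{equation}\label{eq:V}
V_\delta=\bigcup_{-1<u<1}\{z:|z-u|<\delta(1-|u|)\}.
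\end{equation}

Call an open subset of $\CC$ \emph{simple} if it meets $\RR$ in an interval and contains the vertical segment from each of its points to $\RR$. Simple sets are connected, and the intersection of two of them is simple. Horizontal strips about $\RR$, the sets $b+\gamma\{G_t<\theta\}$ and the domains $\Omega_s$ are all simple.

\begin{lemma}\label{lem:geom}
The following statements hold.
\begin{enumerate}
\item[(a)] If $0<s'<s\le1$, there is a compact set $K\subset D_s$ with $\Omega_{s'}\subset\bigcup_{(\gamma,b)\in\Theta}(b+\gamma K)$.
\item[(b)] The function $S$ in \eqref{eq:S} is concave on $(0,\infty)$ and equals $1$ exactly on $[1,\infty)$. Moreover, $\min(1,y)\le S(y)\le\kappa y$ and $S(y)/y\to\kappa$ as $y\to0$, where
\[
\kappa=\min_{t>0}\frac{2\sqrt{t(1+t)}}{H(t)}=1.7779\ldots
\]
\item[(c)] $\Omega_1$ is the open unit disc, and $|\im z|<s$ on $\Omega_s$.
\end{enumerate}
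\end{lemma}

The proof is in Appendix~\ref{app:geom}.

\section{Approximation of single neurons}\label{sec:single}

We first relate the errors $E_{k,d}$ with $k/d\to t$ to holomorphy in the sublevel sets of $G_t$.

\begin{proposition}[Direct estimate]\label{pro:direct}
Let $t,\theta>0$, and let $\Omega$ be an open set containing $K=\{G_t\le\theta\}\cup[-\beta(t),\beta(t)]$. Let $d\to\infty$ and $k/d\to t$. Then, for large $d$,
\[
E_{k,d}(h)^2\le Ce^{-\theta d}
\]
for every $h$ that is holomorphic on $\Omega$ and bounded by $1$ on $\Omega\cup(-1,1)$. Neither $C$ nor the threshold on $d$ depends on $h$.
\end{proposition}

\begin{proof}
Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on an open set $U\supset K$. The set $Z=(\operatorname{supp}\chi\cup[-1,1])\setminus U$ is compact and disjoint from $K$. By Lemma~\ref{lem:asym}(a), $|q_k|\ge e^{\theta d/2}$ on $Z$ for large $d$.

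With $\mathrm{d}A$ denoting area measure, define
\[
P(u)=\frac1\pi\int h(z)\,\bar\partial\chi(z)\,\frac{1-q_k(u)/q_k(z)}{u-z}\dd A(z).
\]
This is a polynomial of degree less than $k$. The Cauchy--Pompeiu formula for $\chi h$ gives
\[
\chi(u)h(u)-P(u)=\frac{q_k(u)}{\pi}\int\frac{h(z)\,\bar\partial\chi(z)}{q_k(z)(u-z)}\dd A(z).
\]
The function $\bar\partial\chi$ is supported in $Z$, and $1/|u-z|$ is locally integrable. Hence $|\chi h-P|\le Ce^{-\theta d/2}|q_k|$ on $(-1,1)$. The remainder $(1-\chi)h$ vanishes on $(-1,1)\setminus Z$, so it is at most $e^{-\theta d/2}|q_k|$ on $(-1,1)$. Since $q_k$ has norm one in $L^2(p_d)$, the claim follows.
\end{proof}

For the converse, we compare best approximations in consecutive dimensions.

\begin{proposition}[Inverse estimate]\label{pro:inverse}
Let $t,\theta>0$, and let $\mathcal H$ be a uniformly bounded family of Borel functions on $[-1,1]$. Suppose that, as $d\to\infty$,
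\[
\sup_{h\in\mathcal H}E_{\lceil td\rceil,d}(h)^2\le e^{-\theta d+o(d)} .
\]
Then each $h\in\mathcal H$ agrees almost everywhere near $0$ with a function $F_h$ that is holomorphic on $\{G_t<\theta\}$. On each compact subset of $\{G_t<\theta\}$, the functions $F_h$ are bounded uniformly in $h$.
\end{proposition}

\begin{proof}
Let $P_d$ be the best approximation of $h$ in $L^2(p_d)$ by a polynomial of degree less than $\lceil td\rceil$. We have $p_d\le2p_{d-1}$, because $p_d(0)$ increases with $d$ and $p_{d+1}(0)/p_{d-1}(0)=(d-1)/(d-2)$. Therefore
\[
\|P_d-P_{d-1}\|^2_{L^2(p_d)}\le e^{-\theta d+o(d)} .
\]
Expand $P_d-P_{d-1}$ in the $q_{j,d}$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:asym}(b). This gives
\[
|P_d(z)-P_{d-1}(z)|^2\le e^{d(G_t(z)-\theta)+o(d)},
\]
uniformly in $h$ and in $z$ on compact sets. Thus $P_d$ converges geometrically on compact subsets of $\{G_t<\theta\}$ to a holomorphic function $F_h$. For each fixed $d$, the polynomial $P_d$ is bounded on compact sets uniformly in $h$. Hence so is $F_h$.

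Finally, choose $\eta>0$ with $-\frac12\log(1-\eta^2)<\theta$. On $[-\eta,\eta]$ we have $p_d\ge\frac12(1-\eta^2)^{d/2}$. It follows that $\int_{-\eta}^{\eta}|h-P_d|^2\dd u\to0$, and so $F_h=h$ almost everywhere near $0$.
\end{proof}

A dimension-free rate must also cover the degrees $k\ll d$ and $k\gg d$. The next result shows that these degrees impose no further condition.

\begin{proposition}[All degrees]\label{pro:all}
Let $0<s'<s\le1$. There is a $d_0$ such that
\[
E_{k,d}(h)^2\le e^{-s'dH(k/d)}
\]
for all $d\ge d_0$, all $k\ge1$, and all holomorphic $h$ on $\Omega_s$ with $|h|\le1$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $d\to\infty$ and $k/d\to t\in[0,\infty]$. If $0<t<\infty$, we obtain a contradiction from Proposition~\ref{pro:direct}, applied with $\Omega=\Omega_s$ and $\theta=\frac12(s+s')H(t)$.

For the other two cases, choose $\delta$ with $V_\delta\subset\Omega_s$. Cauchy's estimate gives $|h^{(n)}(u)|\le n!\,(2/\delta)^n(1-u^2)^{-n}$. If $2n\le d-2$, then
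\[
\int(1-u^2)^{-n}p_d(u)\dd u=\prod_{l=1}^n\frac{d-2l}{d-1-2l}\le2^n .
\]
Hence \eqref{eq:sobolev} yields
\[
E_{k,d}(h)^2\le\Big(\frac{48\,n^2}{\delta^2k(k+d)}\Big)^n\qquad\text{for }1\le n\le\min(k,\,d/2-1).
\]
If $t=0$, take $n=k$. Then $\log E_{k,d}(h)^2\le-k\log(d/k)+O(k)$, whereas $dH(k/d)=k\log(d/k)+O(k)$.

If $t=\infty$, take $n=\lfloor d/2\rfloor-1$. Then $\log E_{k,d}(h)^2\le-(d-3)\log(k/d)+O(d)$, whereas $dH(k/d)=d\log(k/d)+O(d)$.

Since $s'<1$, both cases give a contradiction.
\end{proof}

\section{Kolmogorov widths of two-layer neural networks}\label{sec:widths}

\subsection{The exact exponent}

We say that $f$ \emph{extends boundedly to} $\Omega_s$ if it agrees almost everywhere on $(-1,1)$ with a bounded holomorphic function on $\Omega_s$.

\begin{theorem}\label{thm:general}
Suppose that $\sigma$ is not almost everywhere equal to a polynomial on $[-r,r]$. Then, with $\sup\emptyset=0$,
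\[
s^*(\sigma,r)=\sup\{s\in(0,1]:\ \sigma(r\,\cdot)\text{ extends boundedly to }\Omega_s\}.
\]
For each $0<s<s^*(\sigma,r)$, there are $C$ and $d_0$ such that the spherical harmonics achieve $\omega_m(\cN^r)\le Cm^{-s}$ for all $d\ge d_0$ and $m\ge1$.
\end{theorem}

\begin{proof}
\emph{Continuation implies the rate.} Suppose $f$ extends to $\Omega_s$ with bound $B$. Then so does every $f_{\gamma,b}$. Let $0<s'<s$. Given $m$, choose $k\ge1$ with $M_{k-1}\le m<M_k$. For large $d$, Lemma~\ref{lem:reduce}, Proposition~\ref{pro:all} and \eqref{eq:count} give
\[
\omega_m(\cN^r)\le B^2e^{-s'dH(k/d)}\le B^2m^{-s'} .
\]

\emph{The rate implies continuation.} Suppose the bound in \eqref{eq:sstar} holds for some $s\in(0,1]$. Fix $t>0$, and take $m=\lfloor N(d,\lceil td\rceil)/2\rfloor$. Lemmas~\ref{lem:reduce} and~\ref{lem:asym} give
\[
\cE_{\lceil td\rceil,d}\le e^{-sH(t)d+o(d)} .
\]
Apply Proposition~\ref{pro:inverse} to the family $\{f_{\gamma,b}\}$. For every $(\gamma,b)\in\Theta$, we obtain a holomorphic function on
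\[
U_{t,\gamma,b}=b+\gamma\{G_t<sH(t)\}
\]
that equals $f$ almost everywhere near $b$.

Every $b\in(-1,1)$ occurs here, so $f$ agrees almost everywhere with a real-analytic function $\tilde f$ on $(-1,1)$. The set $U_{t,\gamma,b}\cap\RR$ is a subinterval of $(-1,1)$. By the identity theorem, the function on $U_{t,\gamma,b}$ equals $\tilde f$ on all of this subinterval. Since the sets $U_{t,\gamma,b}$ are simple, any two of the functions agree on their common domain. They therefore define one holomorphic function on $\Omega_s$.

A compact set $K\subset D_s$ is a finite union of compact sets, each contained in some $\{G_t<sH(t)\}$. The uniform bound in Proposition~\ref{pro:inverse} then shows that the extension is bounded on $\bigcup_\Theta(b+\gamma K)$. By Lemma~\ref{lem:geom}(a), it is bounded on $\Omega_{s'}$ for every $s'<s$.

\emph{The exponent is at most one.} Suppose the bound in \eqref{eq:sstar} holds for some $s>1$. It then holds with exponent $1$, so $\tilde f$ exists. Fix $k$. On $(-1,1)$, the bounded function $\tilde f$ differs from its Taylor polynomial of degree $k$ by $O(|u|^{k+1})$. Hence, as $d\to\infty$,
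\[
\int fq_k\,p_d=\frac{\tilde f^{(k)}(0)}{k!}\,a_1\cdots a_k+O(d^{-(k+1)/2})=\frac{\tilde f^{(k)}(0)+o(1)}{\sqrt{k!\,d^k}} .
\]
By Lemma~\ref{lem:reduce} and $N(d,k)\sim d^k/k!$, the square of the left side is $O(d^{A-sk})$. Thus $\tilde f^{(k)}(0)=0$ for all $k>A/(s-1)$. So $\tilde f$ is a polynomial, contrary to the assumption.
\end{proof}

The rate $1/m$ of \citet[Theorem 11]{wu2022} therefore cannot be improved to a higher power for any non-polynomial activation. This holds even for entire functions such as GELU, for which $s^*=1$ at every $r$.

Theorem~\ref{thm:general} also decides their first conjecture. By Lemma~\ref{lem:geom}(c), $s^*>0$ whenever $\sigma$ is real-analytic on $[-r,r]$. On the other hand, $s^*=0$ for any $C^\infty$ activation that fails to be analytic at some point of $(-r,r)$.

\subsection{The standard activations}

The next theorem applies to arctan with $R=1$, to tanh with $R=\pi/2$, and to sigmoid, softplus and SiLU with $R=\pi$.

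\begin{theorem}\label{thm:standard}
Let $\sigma$ be holomorphic in the strip $|\im z|<R$, with no holomorphic continuation to a neighborhood of $iR$. Then $s^*(\sigma,r)=S(R/r)$ for every $r>0$. Moreover, if $t>0$ and $\frac1d\log m_d\to H(t)$, then
\begin{equation}\label{eq:rate}
\limsup_{d\to\infty}\frac1d\log\omega_{m_d}(\cN^r)=-G_t(iR/r).
\end{equation}
\end{theorem}

\begin{proof}
Put $y=R/r$, so that $f$ is holomorphic for $|\im z|<y$ and singular at $iy$.

Let $s<S(y)$. By continuity, $s<S(y')$ for some $y'<y$. Since $G_t(z)\ge G_t(i\im z)$, we have $|\im z|<y'$ on $D_s$, and hence on $\Omega_s$. So $f$ is bounded and holomorphic on $\Omega_s$.

Now let $S(y)<s\le1$. Then $iy\in\Omega_s$. The intersection of $\Omega_s$ with the strip is simple, so an extension to $\Omega_s$ would continue $f$ across $iy$. This is impossible, and Theorem~\ref{thm:general} gives $s^*=S(y)$.

For the upper bound in \eqref{eq:rate}, take $0<t'<t$ and $0<\theta<G_{t'}(iy)$. The set $\{G_{t'}\le\theta\}\cup[-1,1]$ lies in a rectangle $\{|\re z|<X,\ |\im z|<y'\}$ with $y'<y$. The functions $f_{\gamma,b}$ are holomorphic and uniformly bounded on this rectangle. For $k=\lceil t'd\rceil$ and large $d$, we have $m_d\ge M_{k-1}$. Lemma~\ref{lem:reduce} and Proposition~\ref{pro:direct} give $\omega_{m_d}(\cN^r)\le Ce^{-\theta d}$. Now let $\theta\to G_{t'}(iy)$ and $t'\to t$.

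For the lower bound, suppose that $\omega_{m_d}(\cN^r)\le e^{-\theta d}$ for all large $d$, where $\theta>G_t(iy)$. Choose $t'>t$ with $G_{t'}(iy)<\theta$. For large $d$ we have $m_d\le N(d,\lceil t'd\rceil)/2$, and so $E_{\lceil t'd\rceil,d}(f)^2\le2e^{-\theta d}$. Proposition~\ref{pro:inverse} then continues $f$ to the simple set $\{G_{t'}<\theta\}$. This set contains $iy$, a contradiction.
\end{proof}

For the arctangent, the exponent $\min(1/2,r^{-2})$ is thus replaced by $S(1/r)$, which is asymptotic to $\kappa/r$ and cannot be improved. The closed form \eqref{eq:closed} in the appendix makes $S$ easy to evaluate numerically. For instance, $S(1/2)\approx0.69$, where the earlier exponent was $0.25$. The minimum defining $\kappa$ is attained at $t=0.318\ldots$, so for large $r$ the exponent is decided near $m=e^{0.73d}$.

\subsection{Influence of the input distribution}

We now ask whether other distributions can be much harder than the sphere. For $0<s\le1$, let
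\[
\ell(s)=\sup_{\eta\ge0}\frac{\sinh(s\eta)}{\cosh\eta}\le s .
\]

\begin{theorem}\label{thm:free}
Let $\sigma$ be holomorphic in the strip $|\im z|<R$, and let $s\in(0,1]$ satisfy $\ell(s)<R/r$. There is a constant $C=C(\sigma,r,s)$ such that
\[
\omega_m(\cN^r;\rho)\le Cm^{-s}
\]
for all $d$, all $m\ge1$, and all distributions $\rho$ on the unit ball of $\RR^d$.
\end{theorem}

The features here depend on $\rho$. As $s\to0$,
\[
\frac{\ell(s)}{s}\to\max_{\eta\ge0}\frac{\eta}{\cosh\eta}=0.6627\ldots=\frac1{1.5088\ldots}.
\]
For the activations of Theorem~\ref{thm:standard}, the worst-case exponent over all distributions therefore lies between $(1.5088\ldots-o(1))R/r$ and $\kappa R/r$. For $r\le R$, it equals $1$.

The proof rests on a Schatten norm estimate. Write $\|\cdot\|_p$ for the Schatten $p$-norm of a matrix and $\circ$ for the entrywise product.

\begin{lemma}\label{lem:schatten}
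Let $p=2/(1+s)$. For $1\le i,l\le n$, let $A_{il}=w_l^Tx_i+b_l$, where $\|x_i\|_2\le1$ and $\|w_l\|_2+|b_l|\le r$. Let $\mathcal R=\{z:|\re z|\le2r,\ |\im z|\le\ell(s)r\}$. Then, for all $K\in\CC^{n\times n}$ and $z\in\CC$,
\[
\|zK-A\circ K\|_p\ge\dist(z,\mathcal R)\,\|K\|_p .
\]
\end{lemma}

\begin{proof}
Assume $\|K\|_p=1$. Take a singular value decomposition $K=U\Sigma V^*$ with $\Sigma=\operatorname{diag}(\lambda_i)$. Put $J=U\Sigma^{p-1}V^*$, where $\Sigma^0=I$. The matrix $J$ has norm one in the dual Schatten class, and $\tr J^*K=1$. Hence
\[
\|zK-A\circ K\|_p\ge|z-\zeta|,\qquad \zeta=\tr J^*(A\circ K).
\]
It remains to show that $\zeta\in\mathcal R$.

Let $x_{i,j}$ and $w_{l,j}$ denote the $j$-th coordinates of $x_i$ and $w_l$. Define the Hermitian matrices
\[
X_j=U^*\operatorname{diag}(x_{i,j})_i\,U,\qquad W_j=V^*\operatorname{diag}(w_{l,j})_l\,V,\qquad B=V^*\operatorname{diag}(b_l)_l\,V .
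\]
They satisfy $\sum_jX_j^2\preceq I$, $\sum_jW_j^2\preceq r^2I$ and $-rI\preceq B\preceq rI$. We have
\[
\zeta=\sum_{i,l}\lambda_i^{p-1}\lambda_l\,T_{il}+\tr\Sigma^pB,\qquad T_{il}=\sum_j(X_j)_{il}(W_j)_{li}.
\]
The term $\tr\Sigma^pB$ lies in $[-r,r]$. The matrix $T$ is Hermitian, and the Cauchy--Schwarz inequality gives
\[
\sum_l|T_{il}|\le\Big(\sum_j(X_j^2)_{ii}\Big)^{1/2}\Big(\sum_j(W_j^2)_{ii}\Big)^{1/2}\le r .
\]
Substituting $\lambda/\lambda'=e^{2\eta/p}$ shows that, for $\lambda,\lambda'\ge0$,
\[
|\lambda^{p-1}\lambda'-\lambda'^{\,p-1}\lambda|\le\ell(s)(\lambda^p+\lambda'^{\,p}),\qquad
\lambda^{p-1}\lambda'+\lambda'^{\,p-1}\lambda\le\lambda^p+\lambda'^{\,p}.
\]
Symmetrizing in $i$ and $l$, we obtain
\[
|\im\zeta|\le\frac{\ell(s)}2\sum_{i,l}(\lambda_i^p+\lambda_l^p)|T_{il}|\le\ell(s)r .
\]
The same symmetrization gives $|\re\zeta|\le2r$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:free}}
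The activation is uniformly continuous on $[-r,r]$. Partition the unit ball into finitely many small cells, and replace the parameter set by a fine finite net. This changes the neurons by an arbitrarily small amount in the uniform norm. It therefore suffices to bound the width of finitely many neurons $\varphi_l=\sigma(w_l^T\cdot+b_l)$ under a distribution $\rho=\sum_i\rho_i\delta_{x_i}$, with a constant independent of the points. By repeating points, we may assume that both $i$ and $l$ range over $\{1,\dots,n\}$.

Let $\pi$ be a probability vector on the neurons. The rank-one matrix $K^0_{il}=\sqrt{\rho_i\pi_l}$ has $\|K^0\|_p=1$. For $z\notin\mathcal R$, apply Lemma~\ref{lem:schatten} to the matrix with entries $K^0_{il}/(z-A_{il})$. Its $p$-norm is at most $1/\dist(z,\mathcal R)$. Now integrate against $\sigma(z)$ over the boundary of a slightly larger rectangle that still lies in the strip. By Cauchy's formula, the matrix $(\sqrt{\rho_i\pi_l}\,\sigma(A_{il}))_{i,l}$ has $p$-norm at most a constant $C_0=C_0(\sigma,r,s)$. Its singular values $\lambda_1\ge\lambda_2\ge\cdots$ therefore satisfy, for every $m\ge0$,
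\begin{equation}\label{eq:tail}
\sum_{j>m}\lambda_j^2\le\lambda_{m+1}^{2-p}\,C_0^p\le C_0^2(m+1)^{-s}.
\end{equation}

We pass from averages to the worst neuron by a standard relaxation. Let $P$ range over the operators on $L^2(\rho)$ with $0\preceq P\preceq I$ and $\tr P\le m$. For each $\pi$, the minimum of $\sum_l\pi_l\langle\varphi_l,(I-P)\varphi_l\rangle$ is the left side of \eqref{eq:tail}. By the minimax theorem, there is one $P$ with
\[
\langle\varphi_l,(I-P)\varphi_l\rangle\le C_0^2(m+1)^{-s}\qquad\text{for all }l .
\]
Let $Q$ project onto the eigenvectors of $P$ with eigenvalue above $1/2$. Then $Q$ has rank at most $2m$, and $I-Q\preceq2(I-P)$. Hence $\omega_{2m}\le2C_0^2(m+1)^{-s}$, which proves the theorem with $C=4C_0^2$. \qed

\subsection{Influence of large inner-layer weights}

Finally, we let $r$ grow with $d$. The lower bound needs no smoothness and no particular shape of the activation.

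\begin{theorem}\label{thm:large}
Let $\sqrt d\le r\le d$.
\begin{enumerate}
\item[(a)] Suppose $\sigma$ has at most polynomial growth on $\RR$ and is not almost everywhere equal to a polynomial. There are $c,C>0$, depending only on $\sigma$, such that for $r\ge C\sqrt d$,
\[
\omega_m(\cN^r)\ge c\,\frac{\sqrt d}{r}\qquad\text{whenever}\qquad\log m\le c\,\frac{r^2}{d}\log\frac{2d}{r}.
\]
\item[(b)] Suppose $\sigma\in C^n(\RR)$ and $\sigma^{(n)}\in L^2(\RR)$ for some $n\ge1$. For every $T\ge n$,
\[
\omega_m(\cN^r)\le\Big(\frac6T\Big)^n\|\sigma^{(n)}\|^2_{L^2(\RR)}\frac{\sqrt d}{r}\qquad\text{whenever}\qquad\log m\ge3T\,\frac{r^2}{d}\log\frac{2d}{r}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:large}. Part (a) proves the second conjecture of \citet{wu2022}. For $r=d^\alpha$ with $1/2<\alpha<1$, it gives $\omega_m\ge cd^{1/2-\alpha}$ up to $\log m=c\,d^{2\alpha-1}\log d$. Both the accuracy and the range of $m$ improve on their result for the arctangent.

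Part (b), with a large constant $T$, shows that this range of $\log m$ is optimal up to a constant factor. It applies with every $n\ge2$ to arctan, tanh, sigmoid, softplus, SiLU and GELU. For these activations and any $\varepsilon>0$, the error with $\exp(d^{2\alpha-1+\varepsilon})$ features is therefore smaller than every power of $1/d$. Thus the number of features becomes superpolynomial once $\alpha>1/2$, but it becomes exponential in $d$ only at $\alpha=1$.

\section{Conclusion}

We have determined the dimension-free exponent of linear approximation for two-layer networks on the sphere, for every activation and every bound on the weights. We have also located the onset of the curse of dimensionality when the weights grow with the dimension.

Two questions remain open. We have not decided in general whether the supremum in \eqref{eq:sstar} is attained. More importantly, for $r>R$ we know the worst-case exponent over all input distributions only up to the gap between Theorems~\ref{thm:standard} and~\ref{thm:free}. We do not know whether the sphere is exactly the hardest distribution.

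\appendix

\section{Missing proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:deriv}}\label{app:deriv}

Differentiating the Gegenbauer equation $l$ times gives
\[
-\big((1-u^2)^{l+1}p_d\,q_j^{(l+1)}\big)'=(j-l)(j+d-2+l)\,(1-u^2)^lp_d\,q_j^{(l)} .
\]
We integrate by parts $n$ times. The boundary terms vanish by the assumption on $h$, so
\[
\int h^{(n)}q_j^{(n)}(1-u^2)^np_d=\Lambda_{j,n}h_j,\qquad\Lambda_{j,n}=\prod_{l=0}^{n-1}(j-l)(j+d-2+l).
\]
Taking $h=q_i$ shows that the $q_j^{(n)}$ with $j\ge n$ are orthogonal for the weight $(1-u^2)^np_d$, with squared norms $\Lambda_{j,n}$. Bessel's inequality now gives
\[
\sum_{j\ge n}\Lambda_{j,n}|h_j|^2\le\int|h^{(n)}|^2(1-u^2)^np_d .
\]
Since $\prod_{l<n}(k-l)\ge(k!)^{n/k}\ge(k/e)^n$ and $k+d-2\ge(k+d)/2$, we have $\Lambda_{j,n}\ge(k(k+d)/6)^n$ for $j\ge k$. This proves \eqref{eq:sobolev}.

For $n=j$, the same identity shows that $h_j$ is a fixed multiple of $\int h^{(j)}p_{d+2j}$. The choice $h=u^j$ has $h_j=a_1\cdots a_j$, which identifies the multiple in \eqref{eq:rodrigues}. \qed

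\subsection{Proof of Lemma~\ref{lem:asym}}\label{app:asym}

(a) Let $J_k$ be the symmetric tridiagonal $k\times k$ matrix with zero diagonal and off-diagonal entries $a_1,\dots,a_{k-1}$. By \eqref{eq:rec},
\[
q_k(z)=\frac{\det(z-J_k)}{a_1\cdots a_k},\qquad 2a_j=\beta(j/d)\big(1+O(1/d)\big)\quad\text{uniformly in }j\ge1 .
\]
Since $\beta$ is increasing, $\|J_k\|\le\beta(t)+o(1)$. Expanding $\tr J_k^n$ as a sum over closed walks gives, for each $n$,
\[
\frac1d\tr J_k^n\to\int_0^t\frac1\pi\int_0^\pi(\beta(u)\cos\phi)^n\dd\phi\dd u .
\]
Hence the zero counting measure of $q_k$, divided by $d$, converges weakly to the corresponding mixture of arcsine laws. We have
\[
\frac1\pi\int_0^\pi\log|z-\beta\cos\phi|\dd\phi=g(z/\beta)+\log\frac\beta2,\qquad
\frac1d\sum_{j\le k}\log a_j\to\int_0^t\log\frac{\beta(u)}2\dd u .
\]
The second limit holds because $\log\beta$ is monotone and integrable at $0$. Subtracting gives the convergence, locally uniformly away from $[-\beta(t),\beta(t)]$. The value at $z=1$ gives the statement about $N(d,k)$.

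(b) Apply (a) along subsequences on which $j/d$ converges, and use that $G_t$ increases with $t$. This gives $\max_{j\le k}|q_j(z)|^2\le e^{dG_t(z)+o(d)}$ uniformly on compact subsets of $\CC\setminus\RR$. The zeros of $q_j$ are real, so $|q_j(x+iy)|\le|q_j(x+i|y|+i\eta)|$ for $\eta>0$. Let $\eta\to0$ and use the continuity of $G_t$. \qed

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

We begin with a closed form. Let $z\notin\RR$ and $\nu=1+2t$. Let $W=\sqrt{1-\nu^2(1-z^2)}$, with the branch asymptotic to $\nu z$ at infinity. Then $\beta(t)=\sqrt{\nu^2-1}/\nu$ and $g(z/\beta(t))=\log|(\nu z+W)/\sqrt{\nu^2-1}|$. We claim that
\begin{equation}\label{eq:closed}
G_t(z)=\nu\,g\Big(\frac z{\beta(t)}\Big)+\log\frac{\sqrt{\nu^2-1}}{|z+W|}.
\end{equation}
Both sides tend to $0$ as $t\to0$. They also have the same derivative in $t$, because
\[
\partial_\nu\log\frac{\nu z+W}{\sqrt{\nu^2-1}}=-\frac{z}{(\nu^2-1)W},\qquad
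\partial_\nu\log\frac{\sqrt{\nu^2-1}}{z+W}=\frac{\nu z}{(\nu^2-1)W}.
\]

(a) Choose $\delta\in(0,1)$ such that the closed disc of radius $\delta$ about $0$ lies in $D_s$. We show that $\{G_t<s'H(t)\}\subset V_\delta$ for all $t$ outside a compact interval $I\subset(0,\infty)$. This suffices. Indeed, let $K$ be the union of that closed disc and the sets $\{G_t\le s'H(t)\}$ with $t\in I$. Then $K$ is a compact subset of $D_s$, and $D_{s'}\subset\bigcup_\Theta(b+\gamma K)$. The same inclusion for $\Omega_{s'}$ follows by composition.

\emph{Small $t$.} We use $g(z)\ge\log|z|$ and $g(1/\beta)\le\log(2/\beta)$. For $|z|\ge\delta$, these give $G_t(z)\ge H(t)-2t\log(2/\delta)$. This exceeds $s'H(t)$ for small $t$, since $H(t)/t\to\infty$.

\emph{Large $t$.} It is enough to consider $z\notin V_\delta$ with $|z|<1$. Such a point is not real. Write $z=\cos(\phi+i\eta)$ with $\eta=g(z)>0$. Then
\[
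\frac\delta2\sin^2\phi\le\delta(1-|\cos\phi|)\le|z-\cos\phi|\le|\sin\phi|\sinh\eta+\sinh^2\eta ,
\]
which forces $\sinh\eta\ge\frac\delta4|\sin\phi|$. Put $\vartheta=|1-z^2|^{1/2}=(\sin^2\phi+\sinh^2\eta)^{1/2}$. Since $\eta$ is bounded on the unit disc, we get $g(z/\beta(t))\ge g(z)\ge c\vartheta$ with $c=c(\delta)$.

We also have $|z+W|\le2+\nu\vartheta$, and $\log\sqrt{\nu^2-1}\ge H(t)-1$ for $t\ge1$. Thus \eqref{eq:closed} gives
\[
G_t(z)\ge H(t)-1+c\nu\vartheta-\log(2+\nu\vartheta)\ge H(t)-C(\delta).
\]
This exceeds $s'H(t)$ for large $t$.

(b) We have $G_t(iy)=2\int_0^t\arsinh(y/\beta(u))\dd u$, which is concave in $y$. Hence $S$ is concave. For $z\ne0$,
\begin{equation}\label{eq:smallt}
G_t(z)=H(t)+2t\log|z|+o(t)\qquad\text{as }t\to0 .
\end{equation}
So $S\le1$, with strict inequality for $y<1$. For $y\ge1$, the bound $G_t(iy)\ge G_t(1)$ gives $S(y)=1$. For $y\le1$, we have $\arsinh(y\cosh\eta)\ge y\eta$. Taking $\cosh\eta=1/\beta(u)$ gives $S(y)\ge y$.

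Put $\Psi_y(t)=G_t(iy)/(yH(t))$. Since $\int_0^t\dd u/\beta(u)=\sqrt{t(1+t)}$, the quantity $\Psi_y(t)$ increases to $2\sqrt{t(1+t)}/H(t)$ as $y\downarrow0$. In particular, $S(y)\le\kappa y$. The derivative of this limit has the sign of $(1+t)\log(1+t)+t\log t$. That function is convex, and its only positive zero is $t=0.318\ldots$. This gives the stated value of $\kappa$.

Finally, $\Psi_{1/3}(t)$ tends to $3$ as $t\to0$ and to $\infty$ as $t\to\infty$. Hence $\Psi_y\ge2>\kappa$ outside a fixed compact interval, for all $y\le1/3$. On that interval the convergence is uniform by Dini's theorem. Therefore $S(y)/y\to\kappa$.

(c) By \eqref{eq:smallt}, $D_1$ contains the open unit disc, so $\Omega_1$ equals it. If $z\in D_s$ is not real, then $|\im z|\le S(|\im z|)<s$ by (b). The bound passes to $\Omega_s$. \qed

\section{Missing proofs of Section~\ref{sec:widths}}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

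\paragraph*{Part (a)}
All constants in this part depend only on $\sigma$. Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported in $\{0\}$. We may therefore choose $0<\xi_1<\xi_2$ and a real Schwartz function $\phi$ such that $\hat\phi$ has compact support in $\{\xi_1<|\xi|<\xi_2\}$ and $\psi=\sigma*\phi$ is not identically zero. The distribution $\hat\psi$ has some finite order $n$. Thus, for smooth $\Xi$,
\begin{equation}\label{eq:order}
|\langle\hat\psi,\Xi\rangle|\le C\max_{l\le n}\ \sup_{\xi_1\le|\xi|\le\xi_2}|\Xi^{(l)}(\xi)| .
\end{equation}
Set
\[
\gamma=\frac{r}{\max(2,4\xi_2)},\qquad L=\frac\gamma{\sqrt d},\qquad k=\Big\lfloor\frac{\xi_1^2L^2}8\Big\rfloor .
\]
Since $C\sqrt d\le r\le d$, we may assume that $L$, $k$ and $d$ are all large. Note that $\gamma\xi_2\le d/4$ and $k\le r^2/(128d)$. In particular, $k+n\le d/2$.

\emph{The function $\psi(\gamma\,\cdot)$ has almost no low-degree part.} Let $e_j(\lambda)=\int e^{i\lambda u}q_j(u)p_d(u)\dd u$. For an integer $D\ge3$, let $z_1<z_2<\cdots$ be the positive zeros of the Bessel function $J_{D/2-1}$. We use the classical facts \citep[Chapter 10]{olver2010}
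\[
\int e^{i\lambda u}p_D(u)\dd u=\prod_l\Big(1-\frac{\lambda^2}{z_l^2}\Big),\qquad z_1>\frac D2-1 .
\]
Comparing the coefficients of $\lambda^2$ gives $\sum_lz_l^{-2}=1/(2D)$. So the integral lies in $[0,e^{-\lambda^2/(2D)}]$ when $|\lambda|\le D/2-1$.

Now let $j\le k+n$ and $\xi_1\le|\xi|\le\xi_2$, and put $\mu=\xi^2L^2$. Apply \eqref{eq:rodrigues} and the last bound with $D=d+2j\le2d$. Using $a_l^2\le l/d$, we obtain
\[
|e_j(\gamma\xi)|^2\le\frac{\mu^j}{j!}e^{-\mu/2}\le4^je^{-\mu/4}\le Ce^{-cL^2}.
\]
The last step uses $\frac18\log4<\frac14$.

By \eqref{eq:rec}, $e_j'=i(a_{j+1}e_{j+1}+a_je_{j-1})$, and $\gamma a_j\le CL^2$ for $j\le k+n$. Each derivative in $\xi$ thus costs a factor $CL^2$ and raises the index by at most one. The $j$-th coefficient of $\psi(\gamma\,\cdot)$ is $\frac1{2\pi}\langle\hat\psi,e_j(\gamma\,\cdot)\rangle$. By \eqref{eq:order}, it is at most $CL^{2n}e^{-cL^2}$ in absolute value for every $j<k$.

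\emph{The function $\psi(\gamma\,\cdot)$ is not small.} Since $p_d\ge c\sqrt d$ on $|u|\le d^{-1/2}$,
\[
\int\psi(\gamma u)^2p_d(u)\dd u\ge\frac cL\int_{-L}^L\psi^2\ge\frac{c}{L}.
\]
Together with the previous step, this gives $E_{k,d}(\psi(\gamma\,\cdot))\ge cL^{-1/2}$ for large $L$.

\emph{Return to single neurons.} Write $\psi(\gamma u)=\int\phi(-b)\,\sigma(\gamma u+b)\dd b$. For $|b|\le r/2$, we have $\gamma+|b|\le r$. The contribution of $|b|>r/2$ is at most $C/r$ uniformly in $|u|\le1$, because $\phi$ decays rapidly and $\sigma$ grows polynomially. As $E_{k,d}$ is a seminorm,
\[
cL^{-1/2}\le\|\phi\|_{L^1}\,\cE_{k,d}^{1/2}+C/r .
\]
Since $r\ge L$, it follows that $\cE_{k,d}\ge c/L$. By Lemma~\ref{lem:reduce}, $\omega_m(\cN^r)\ge c\sqrt d/r$ for all $m\le N(d,k)/2$. Finally,
\[
\frac{N(d,k)}2\ge\frac12\Big(\frac dk\Big)^k\ge\Big(\frac{2d}r\Big)^k,\qquad k\ge\frac{cr^2}d .
\]

\paragraph*{Part (b)}
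Take $k=\lceil Tr^2/d\rceil\ge n$. Apply \eqref{eq:sobolev} to $h(u)=\sigma(\gamma u+b)$ with $0<\gamma\le r$. Since $p_d\le\sqrt d$,
\[
E_{k,d}(h)^2\le\Big(\frac6{kd}\Big)^n\gamma^{2n-1}\sqrt d\,\|\sigma^{(n)}\|^2_{L^2(\RR)}\le\Big(\frac6T\Big)^n\|\sigma^{(n)}\|^2_{L^2(\RR)}\frac{\sqrt d}r .
\]
By \eqref{eq:count} and $H(t)\le t\log(e(1+1/t))$,
\[
\log M_{k-1}\le dH\Big(\frac{Tr^2}{d^2}\Big)\le T\frac{r^2}d\log\Big(e\Big(1+\frac{d^2}{r^2}\Big)\Big)\le3T\frac{r^2}d\log\frac{2d}r .
\]
Lemma~\ref{lem:reduce} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{atkinson2012}
K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[Bach(2017)]{bach2017}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.

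\bibitem[Barron(1993)]{barron1993}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.

\bibitem[Childs et~al.(2003)]{childs2003}
A.~M. Childs, D.~W. Leung, F.~Verstraete, and G.~Vidal. Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions. \emph{Quantum Information and Computation}, 3:97--105, 2003.

\bibitem[D\"ur et~al.(2001)]{dur2001}
W.~D\"ur, G.~Vidal, J.~I. Cirac, N.~Linden, and S.~Popescu. Entanglement capabilities of nonlocal Hamiltonians. \emph{Physical Review Letters}, 87:137901, 2001.

\bibitem[Ghorbani et~al.(2021)]{ghorbani2021}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49:1029--1054, 2021.

\bibitem[Ismagilov(1968)]{ismagilov1968}
R.~S. Ismagilov. On $n$-dimensional diameters of compacts in a Hilbert space. \emph{Functional Analysis and Its Applications}, 2:125--132, 1968.

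\bibitem[Kim et~al.(2025)]{kim2025}
D.~Kim, Y.~Kimura, H.~Mackay, Y.~Mitsuhashi, H.~Nishikawa, C.~Rubiliani, C.~Shang, A.~Ukai, and T.~Kuwahara. Spectral small-incremental-entangling: Breaking quasi-polynomial complexity barriers in long-range interacting systems. arXiv:2509.12014, 2025.

\bibitem[Kuijlaars and Van~Assche(1999)]{kuijlaars1999}
A.~B.~J. Kuijlaars and W.~Van~Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. \emph{Journal of Approximation Theory}, 99:167--197, 1999.

\bibitem[Li et~al.(2026)]{li2026}
J.~Li, T.~Mao, and J.~Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.

\bibitem[Livni et~al.(2014)]{livni2014}
R.~Livni, S.~Shalev-Shwartz, and O.~Shamir. On the computational efficiency of training neural networks. In \emph{Advances in Neural Information Processing Systems}, 2014.

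\bibitem[Olver et~al.(2010)]{olver2010}
F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem[Saff and Totik(1997)]{saff1997}
E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem[Scetbon and Harchaoui(2021)]{scetbon2021}
M.~Scetbon and Z.~Harchaoui. A spectral analysis of dot-product kernels. In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem[Shalev-Shwartz et~al.(2011)]{sss2011}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 40:1623--1646, 2011. Constants are quoted from arXiv:1005.3681.

\bibitem[Siegel and Xu(2024)]{siegel2024}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Foundations of Computational Mathematics}, 24:481--537, 2024.

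\bibitem[Wu and Long(2022)]{wu2022}
L.~Wu and J.~Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2108.04964.

\bibitem[Yehudai and Shamir(2019)]{yehudai2019}
G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{Advances in Neural Information Processing Systems}, 2019.

\end{thebibliography}

\end{document}
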